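# On the Loss of Superlinear Convergence in the Regularized Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a two-dimensional quadratic, the Barzilai-Borwein (BB) method is fast because the ratio of the two gradient components oscillates with growing amplitude. The regularized method (RBB) adds a bounded forcing term to the difference equation for this ratio. We ask when the forcing cancels the oscillation. The initial states at which some sequence of BB1 and BB2 steps cancels it form a fractal of positive area, the tame twindragon. Arbitrary regularization gives its convex hull. Nevertheless, every threshold rule for switching between BB1 and BB2, including the adaptive rule ABB, has $R$-order exactly $\sqrt2$ from almost every starting point. The adaptive schemes RBB1 and RBB2 have this order from all initial states but one. In contrast, a published cotangent scheme does cancel the oscillation. In every dimension, and for every Hessian of norm one and condition number $\kappa\ge100$, it converges with the worst steepest descent factor $(\kappa-1)/(\kappa+1)$ from an open set of initial data.

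## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with extreme eigenvalues $\ell<L$ and condition number $\kappa=L/\ell$. We study the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-\mathbf b^Tx$$
and the gradient iteration
$$x_{k+1}=x_k-\alpha_k^{-1}g_k,\qquad g_k=\nabla f(x_k),\qquad k\ge1 .$$
Exact line search gives the steepest descent (SD) method, $\alpha_k=g_k^TAg_k/g_k^Tg_k$. It zigzags, and its worst convergence factor is $(\kappa-1)/(\kappa+1)$ [1]. Barzilai and Borwein [4] used the preceding gradient instead:
$$\alpha_k^{BB1}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^Tg_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^TA^2g_{k-1}}{g_{k-1}^TAg_{k-1}} .$$

Either choice converges $R$-linearly [8, 17]. For $n=2$ the convergence is $R$-superlinear, apart from one exceptional orbit [4, 5]. Yang and Yuan [20] showed that the worst asymptotic factor is $(\kappa-1)/(\kappa+1)$ in every dimension. The orbit by which they attain it is this exceptional one, which is unstable. Gu [10] gave a criterion for superlinear convergence when $n=3$. For $n\ge4$, Li, Jiang and Hong [13] found, with computer assistance, an open set of problems and starting points on which BB1 is only linearly convergent.

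Many variants choose $\alpha_k$ adaptively between the two BB values. The ABB method of Zhou, Gao and Dai [21] switches between them by a threshold test, and Dai, Huang and Liu [7] combine them convexly. All such steps are instances of the RBB step [3, 19]
$$\alpha_k=\frac{g_{k-1}^TA(I+\tau_kA)g_{k-1}}{g_{k-1}^T(I+\tau_kA)g_{k-1}},\qquad \tau_k\in[0,\infty],\quad k\ge2, \tag{1}$$
where $\tau_k=0$ gives BB1 and $\tau_k=\infty$ gives BB2. This is also the harmonic step of Ferrandi, Hochstenbach and Krejić [9] with target $-1/\tau_k$.

Xu [19] studied (1) through a second-order difference equation for a ratio $r_k$ of gradient components, in which $\tau_k$ enters as a forcing term. That analysis takes it as the general case that the free and forced oscillations do not cancel. But an adaptive $\tau_k$ is a feedback, and a feedback can produce exact cancellation from an open set of initial data. This leads to our question: *when does regularization cancel the oscillation that makes the BB method fast?*

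The closest result we know is [7, Theorem 2], which builds on [5, 6]. It gives superlinear convergence for $n=2$ when the initial oscillation is too large to be cancelled. After an SD first step, its hypothesis reads $r_1\notin[\kappa^{-4},\kappa^4]$. For large $\kappa$ this excludes nearly all initial gradient directions.

Our contributions are the following.

- For $n=2$, every run is either exactly linear or has $R$-order exactly $\sqrt2$. We determine the initial states at which the linear case is possible (Theorems 1 and 3).
- For $n=2$, no rule of finite complexity that switches between two values of $\tau_k$ can cancel the oscillation on a set of positive measure. This covers ABB with any threshold. The statement fails for three values, and it fails without the complexity assumption (Theorem 6 and Proposition 7).
- For $n=2$, the schemes RBB1 and RBB2 of [19] cancel the oscillation at exactly one initial state (Theorem 8). The cotangent schemes of [9] have a sharp threshold exponent, beyond which the worst SD zigzag can become an attractor in any dimension (Theorems 10 and 11).

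The superlinear results concern $n=2$. By [13], even BB1 has no such result for $n\ge4$.

Section 2 solves the difference equation. Section 3 treats switching rules, and Section 4 treats continuously varying parameters. Section 5 gives an example.

## 2 Convergence analysis

### 2.1 Preliminary settings

Until Section 4.2, let $n=2$ and $A=\operatorname{diag}(L,\ell)$. A run starts from $x_1$ and $\alpha_1>0$. We assume that both components of $g_2$ are nonzero, since otherwise the method terminates finitely. Put
$$r_k=\frac{(g_k^{(1)})^2}{(g_k^{(2)})^2},\qquad y_k=\ln r_k,\qquad \Lambda=\ln\kappa,$$
$$W(\tau)=\ln\frac{1+\tau L}{1+\tau\ell},\qquad h(z)=\frac{\ell+Le^z}{1+e^z}.$$
The function $W$ maps $[0,\infty]$ increasingly onto $[0,\Lambda]$. Formula (1) becomes
$$\alpha_k=h(z_k),\qquad z_k=y_{k-1}+W(\tau_k). \tag{2}$$
Since $g_{k+1}=(I-\alpha_k^{-1}A)g_k$, we have
$$\frac{|g_{k+1}^{(1)}|}{|g_k^{(1)}|}=\frac{\kappa-1}{1+\kappa e^{z_k}},\qquad \frac{|g_{k+1}^{(2)}|}{|g_k^{(2)}|}=\frac{\kappa-1}{\kappa+e^{-z_k}}. \tag{3}$$
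Dividing gives the two-dimensional equation of [19]:
$$y_{k+1}=y_k-2z_k=y_k-2y_{k-1}-2W(\tau_k),\qquad k\ge2. \tag{4}$$

As in [6, 7], we pass to a complex variable. Let
$$\omega=\frac{1+i\sqrt7}{2}=\sqrt2\,e^{i\vartheta},\qquad\text{so that}\qquad \omega+\bar\omega=1,\quad \omega\bar\omega=2 .$$
The angle $\vartheta\approx1.209$ is an irrational multiple of $\pi$, because $2\cos2\vartheta=-3/2$ is not an algebraic integer. Define the *state* and the *digit* at step $k\ge2$ by
$$u_k=\frac{y_k-\bar\omega y_{k-1}}{2\Lambda}\in\mathbb C,\qquad d_k=\frac{W(\tau_k)}{\Lambda}\in[0,1].$$
The map $(y_{k-1},y_k)\mapsto u_k$ is a real linear bijection, and (4) reads
$$u_{k+1}=\omega u_k-d_k . \tag{5}$$
A BB1 step has digit $0$ and a BB2 step has digit $1$.

We call $u_2$ the *initial state*. An SD first step gives $y_2=-y_1$, and a prescribed $\alpha_1$ fixes $y_2-y_1$. In both cases $u_2$ runs over a line as $x_1$ varies.

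### 2.2 Properties of the solution of (5)

Define the *amplitude* of a run by
$$\Delta=u_2-\sum_{j\ge1}d_{j+1}\omega^{-j}. \tag{6}$$
Induction in (5) gives
$$u_k=\omega^{k-2}\Delta+\sum_{j\ge1}d_{k+j-1}\omega^{-j}, \tag{7}$$
and the last sum has modulus at most $1+\sqrt2$. We call a run *slow* if $\Delta=0$. By (7), this holds exactly when $\{y_k\}$ is bounded.

**Theorem 1.** *There are $c,C>0$, depending only on $\kappa$, such that every run satisfies*
$$c|\Delta|\,2^{k/2}-Ck\ \le\ \ln\frac{\|g_2\|}{\|g_k\|}\ \le\ C|\Delta|\,2^{k/2}+Ck,\qquad k\ge8. \tag{8}$$
*Thus a run that is not slow has $R$-order exactly $\sqrt2$. A slow run satisfies, for $k\ge8$,*
$$e^{-Ck}\le\frac{\|g_k\|}{\|g_2\|}\le C\Big(\frac{\kappa-1}{\kappa+1}\Big)^k .$$

*Proof.* All $O(1)$ terms below are bounded in terms of $\kappa$. Since $y_{j-1}=(4\Lambda/\sqrt7)\operatorname{Im}u_j$, equations (2) and (7) give
$$z_j=\frac{4\Lambda}{\sqrt7}\,|\Delta|\,2^{(j-2)/2}\sin\big((j-2)\vartheta+\arg\Delta\big)+O(1).$$
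At step $j$, the negative logarithms of the two ratios in (3) are $\max(z_j,0)+O(1)$ and $\max(-z_j,0)+O(1)$. Summing over $2\le j<k$ gives the upper bound in (8) for each component.

Six consecutive angles cut the circle into five arcs of length $\vartheta$ and one of length $2\pi-5\vartheta$. All are shorter than $2\pi/3$. Hence, for $k-6\le j<k$, the sine is at least $1/2$ for some $j$ and at most $-1/2$ for another. This gives the lower bound for each component. The ratio of norms lies between the two componentwise ratios, so (8) follows.

For the last estimate we use the endpoint inequality of [20, Lemma 3]. In our variables it follows from concavity in $z$:
$$\ln\frac{\kappa-1}{\kappa+e^{-z}}\le\ln\frac{\kappa-1}{\kappa+1}+\frac{z}{\kappa+1}.$$
For a slow run, $\sum_{j=2}^{k-1}z_j=(y_2-y_k)/2=O(1)$ and $r_k=O(1)$. Since $\|g_k\|=\sqrt{1+r_k}\,|g_k^{(2)}|$, the estimate follows from (3). ∎

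### 2.3 Initial states that admit a slow run

By (6), a run is slow exactly when its digits expand $u_2$ in the base $\omega$. Put
$$T=\Big\{\sum_{j\ge1}e_j\omega^{-j}:e_j\in\{0,1\}\Big\},\qquad \mathcal O=\mathbb Z+\mathbb Z\omega .$$
The compact set $T$ is known as the tame twindragon; see [16] for this family of tiles. The lattice $\mathcal O$ is a ring. Each of its elements is uniquely of the form $\omega\gamma+e$ with $\gamma\in\mathcal O$ and $e\in\{0,1\}$.

The next lemma belongs to the classical theory of canonical number systems [11]. We include a direct proof.

**Lemma 2.** *The set $V=\mathbb C\setminus\bigcup_{\gamma\in\mathcal O\setminus\{0\}}(T+\gamma)$ is open, and $0\in V\subset T$.*

*Proof.* The union is locally finite, so $V$ is open. Repeated division by $\omega$ gives $\omega^{-m}\mathcal O\subset T+\mathcal O$ for all $m\ge0$. As $T+\mathcal O$ is closed, it equals $\mathbb C$. Hence $V\subset T$.

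To prove $0\in V$, we show that $T\cap\mathcal O=\{0\}$. Let $\gamma_0\in T\cap\mathcal O$ have digits $e_j$, and put $\gamma_j=\omega\gamma_{j-1}-e_j$. Then $\gamma_j\in T\cap\mathcal O$ and $\gamma_{j-1}=\sigma(\gamma_j)$, where $\sigma(\gamma)$ is whichever of $\gamma/\omega$ and $(\gamma+1)/\omega$ lies in $\mathcal O$.

The lattice points of modulus at most $1+\sqrt2$ are $0,\pm1,\pm2,\pm\omega,\pm\bar\omega,\pm\omega^2,\pm\bar\omega^2$. On them $\sigma$ acts by
$$\omega^2\mapsto\omega\mapsto1\mapsto\bar\omega\mapsto-\omega\mapsto-1\mapsto0\mapsto0,$$
$$-2\mapsto-\bar\omega\mapsto1,\qquad 2\mapsto\bar\omega,\qquad -\bar\omega^2\mapsto-\omega^2\mapsto-\omega,\qquad \bar\omega^2\mapsto-1 .$$
Therefore $\gamma_0=\sigma^6(\gamma_6)=0$. ∎

**Theorem 3.** *Some sequence of BB1 and BB2 steps gives a slow run if and only if $u_2\in T$. Some sequence $\tau_k\in[0,\infty]$ gives a slow run if and only if $u_2\in\operatorname{conv}T$. Both sets contain a neighbourhood of $0$.*

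*Proof.* The first assertion follows from (6), and the last from Lemma 2. For the second, consider the set of sums $\sum_{j\ge1}e_j\omega^{-j}$ with $e_j\in[0,1]$. It is convex and contains $T$. Conversely, each partial sum is a convex combination of points of $T$, and $\operatorname{conv}T$ is closed. ∎

**Remark 1.** The sufficient condition of [7] is $|u_2|>4$. Theorem 3 replaces it by $u_2\notin\operatorname{conv}T$, which is necessary and sufficient for superlinear convergence under all parameter sequences.

**Remark 2.** The digits $d_k=\frac12+7\cdot2^{-k-3}$ admit the slow run $y_k=-\Lambda(\frac12+2^{-k-1})$, along which $r_k$ increases strictly. So the property used in [19], that $r_{k+N}\le r_k$ for some $N\ge1$, can fail for arbitrary $\tau_k$. The $R$-linear convergence asserted there remains true [7, Theorem 3].

## 3 A unified perspective on switching rules

The map $u\mapsto\omega u$ doubles area, so at least two digits are needed to keep a set of positive area bounded. This is the volume count behind the data-rate theorems of control theory [18]. Switching between BB1 and BB2 is exactly the critical case, and by Theorem 3 no volume count can exclude slow runs. We use the shape of $T$ instead.

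**Definition 1.** A *switching rule* assigns to each $k\ge2$ and each history $(d_2,\dots,d_{k-1})$ a Borel function $\chi:\mathbb C\to\{0,1\}$, and takes $d_k=\chi(u_k)$. It has *complexity at most $N$* if no such $\chi$ takes alternating values at $N+2$ points ordered along a line.

Suppose that each decision depends only on the signs of at most $M$ polynomials in $r_1,\dots,r_k$, each with at most $M$ monomials. The polynomials may depend on $A$, $k$ and the history. For a given history, $y_1,\dots,y_k$ are affine functions of $u_k$. Along a line, each polynomial is then a sum of at most $M$ real exponentials, so it vanishes identically or has fewer than $M$ zeros. Such a rule has complexity at most $2M^2$.

The ABB test $\alpha_k^{BB1}<\eta\,\alpha_k^{BB2}$ is of this kind, since it reads
$$(1+\kappa r_{k-1})^2<\eta\,(1+r_{k-1})(1+\kappa^2r_{k-1}).$$
So are prescribed alternation patterns, and versions of ABB that update $\eta$ according to earlier decisions.

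### 3.1 The choices forced on a slow run

For $e\in\{0,1\}$, let $S_e(u)=(u+e)/\omega$ and $U_e=S_e(V)$. Both sets $U_e$ are open.

**Lemma 4.** *Let $v=\sum_{j\ge1}e_j\omega^{-j}$ with $e_j\in\{0,1\}$, and let $\gamma\in\mathcal O$. If $v+\gamma\in U_e$, then $\gamma=0$ and $e_1=e$. In particular, $S_e(V)\subset V$.*

*Proof.* The point
$$\omega(v+\gamma)-e=(\omega v-e_1)+(\omega\gamma+e_1-e)$$
lies in $V$, and $\omega v-e_1\in T$. Hence $\omega\gamma=e-e_1$. Since $|\omega\gamma|\ge\sqrt2$ for $\gamma\ne0$, we get $\gamma=0$ and $e_1=e$. Thus $U_e$ misses every $T+\gamma$ with $\gamma\ne0$. ∎

A slow run must therefore take BB1 in $U_0$ and BB2 in $U_1$. We show next that these two regions spiral around a common point. For related results on lines meeting fractal tiles, see [2].

**Lemma 5.** *There is a point $p\in\mathbb C$ such that every open ray from $p$ meets both $U_0$ and $U_1$ arbitrarily close to $p$.*

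*Proof.* By Lemma 4, the maps
$$\phi_0(u)=S_1S_0S_0S_1(u)=\frac{u+\omega^3+1}{\omega^4},\qquad \phi_1(u)=S_0S_1S_1S_0(u)=\frac{u+\omega^2+\omega}{\omega^4}$$
send $V$ into itself. Using $\omega^2=\omega-2$, $\omega^3=-\omega-2$ and $\omega^4=2-3\omega$, we find their fixed points:
$$p_0=\frac{-\omega-1}{1-3\omega},\qquad p_1=\frac{2\omega-2}{1-3\omega}=p_0-1 .$$
Put $p=S_0(p_0)=S_1(p_1)$. For all $j\ge0$,
$$U_e\supset S_e\phi_e^j(V)=p+\omega^{-4j-1}(V-p_e).$$
Choose an open disc in $V-p_e$ that does not contain $0$. Its images under $\omega^{-4j-1}$ shrink to $0$ and rotate by $-4\vartheta$ at each step. Since $\vartheta/\pi$ is irrational, infinitely many of them meet any given ray from $0$. ∎

### 3.2 Convergence of switching rules

**Theorem 6.** *For every $N$ there are $C>0$ and $\beta\in(0,1)$ with the following property. For every two-dimensional quadratic, every switching rule of complexity at most $N$, every line $\mathcal L\subset\mathbb C$ and every $s\in(0,1]$, the set*
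$$\{u_2\in\mathcal L:|\Delta|<s\}$$
*can be covered by at most $Cs^{\beta-1}$ intervals of length $s$.*

*Hence the slow initial states have Hausdorff dimension at most $1-\beta$ on every line, and they have area zero. With an SD first step, or any prescribed $\alpha_1\notin\{\ell,L\}$, the method has $R$-order exactly $\sqrt2$ for almost every $x_1$.*

*Proof.* The idea is that every segment of initial states, once expanded, passes close to a lattice translate of $p$. There the rule cannot follow all the forced choices.

*Step 1: alternating discs.* Let $\zeta$ be a unit complex number. By Lemma 5 there are $1>t_0>\dots>t_{N+1}>0$ with $p+t_j\zeta\in U_{j\bmod2}$. The same $t_j$ work for all nearby directions. By compactness of the circle, there is an $\varepsilon>0$, depending only on $N$, such that for every $\zeta$ the $t_j$ can be chosen with
$$t_j-t_{j+1}>2\varepsilon,\qquad \{u:|u-p-t_j\zeta|<3\varepsilon\}\subset U_{j\bmod2}. \tag{9}$$

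*Step 2: long segments pass near $p+\mathcal O$.* Fix a direction $\zeta_0$ that is parallel to no nonzero lattice vector. By Kronecker's theorem, $[0,R]\zeta_0$ is $\varepsilon/2$-dense in the torus $\mathbb C/\mathcal O$ for some $R$. Call a direction $\zeta$ *good* if $|\zeta-\zeta_0|<\varepsilon/(2R)$. Every segment of length $R$ with a good direction has distance less than $\varepsilon$ from $p+\mathcal O$. Since $\vartheta/\pi$ is irrational, there is an $M$ such that, for every $\zeta$, any $M$ consecutive directions $e^{im\vartheta}\zeta$ include a good one.

*Step 3: a gap in every segment.* Put $\delta=\varepsilon2^{-M/2}/(R+4)$. We claim that every segment $J$ of length $|J|\le1$ contains a subsegment of length $\delta|J|$ on which $|\Delta|\ge\delta|J|$.

Choose $m\ge1$ so that the direction $\zeta$ of $\omega^mJ$ is good and
$$R+4\le2^{m/2}|J|\le2^{M/2}(R+4).$$
The middle part of $\omega^mJ$ of length $R$ contains a point $p'$ with $|p'-p-\gamma|<\varepsilon$ for some $\gamma\in\mathcal O$. With $t_j$ as in (9), the sets
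$$J_j=\omega^{-m}\{p'+t\zeta:|t-t_j|<\varepsilon\},\qquad 0\le j\le N+1,$$
are disjoint subsegments of $J$, arranged in order.

Suppose that $u_2\in J_j$ and that its run has $|\Delta|<\varepsilon2^{-m/2}$. By (9), the set $U_{j\bmod2}$ contains the point
$$\omega^m(u_2-\Delta)-\gamma=\sum_{l\ge1}d_{m+l+1}\omega^{-l}+\Big(\sum_{l=1}^md_{l+1}\omega^{m-l}-\gamma\Big).$$
Lemma 4 gives
$$\sum_{l=1}^md_{l+1}\omega^{m-l}=\gamma,\qquad d_{m+2}=j\bmod2 .$$
By repeated division by $\omega$, the first equation determines the history $(d_2,\dots,d_{m+1})$ from $\gamma$ alone. By (5), it also gives $u_{m+2}=\omega^mu_2-\gamma$.

If every $J_j$ contained such a $u_2$, the function $\chi$ of this one history would alternate at $N+2$ ordered points of $\omega^mJ-\gamma$. This is excluded. So $|\Delta|\ge\varepsilon2^{-m/2}\ge\delta|J|$ throughout some $J_j$. Its length is $2\varepsilon2^{-m/2}$, which proves the claim.

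*Step 4: iteration.* Fix an integer $B\ge3/\delta$. Divide a segment of length $B^{-j}$ into $B$ equal closed parts. By the claim, $|\Delta|\ge B^{-j-1}$ on at least one part.

If $|\Delta|<1$, then $|u_2|<2+\sqrt2$, so seven unit segments cover the relevant part of $\mathcal L$. By induction, $\{u_2\in\mathcal L:|\Delta|<B^{-j}\}$ is covered by $7(B-1)^j$ segments of length $B^{-j}$. The covering bound follows with $\beta=1-\ln(B-1)/\ln B$ and $C=7B$. The remaining assertions follow from this bound, Fubini's theorem and Theorem 1. ∎

**Remark 3.** Any two fixed parameters, with digits $d'<d''$, reduce to this case through the substitution $u\mapsto(u-d'/(\omega-1))/(d''-d')$.

### 3.3 Sharpness of the assumptions

**Proposition 7.** *Fix a two-dimensional quadratic.*

*(i) The switching rule that takes BB1 exactly when $\omega u_k\in T$ is slow for every $u_2\in T$.*

*(ii) Take $\tau_k=0$, $(\ell L)^{-1/2}$ or $\infty$ according as $r_k/r_{k-1}^2$ lies in $(0,1]$, $(1,\kappa]$ or $(\kappa,\infty)$. This rule is slow whenever $r_1,r_2\in[1/\kappa,1]$.*

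*Proof.* (i) Since $\omega T=T\cup(T+1)$, the state stays in $T$.

(ii) Let $q=r_k/r_{k-1}^2$. The three digits are $0$, $\frac12$ and $1$, so (4) gives $r_{k+1}=q$, $q/\kappa$ and $q/\kappa^2$, respectively. If $r_{k-1},r_k\in[1/\kappa,1]$, then $q\in[1/\kappa,\kappa^2]$, and hence $r_{k+1}\in[1/\kappa,1]$. ∎

## 4 Selecting the regularization parameter

The rules in Proposition 7 use the spectrum and are designed to fail. We now examine two families that were proposed for practical use.

### 4.1 The schemes RBB1 and RBB2

The schemes of [19] are
$$\tau_k=\frac{\alpha_{k-1}^{\,\nu}}{\alpha_{k-2}},\qquad \nu=1\ \text{(RBB1)},\qquad \nu=2\ \text{(RBB2)}. \tag{10}$$
We apply (10) for $k\ge k_0$, where $k_0\ge3$, and let the earlier parameters be arbitrary prescribed constants.

We take $\alpha_1\in(\ell,L)$, which includes the SD step. Then $\alpha_1=h(z_1)$ for a unique $z_1$, and $y_2=y_1-2z_1$. Thus the pairs $(r_1,\alpha_1)\in(0,\infty)\times(\ell,L)$ correspond bijectively to the initial states.

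**Theorem 8.** *On every two-dimensional quadratic, each of RBB1 and RBB2 has exactly one slow initial state. From all other initial states it has $R$-order exactly $\sqrt2$. In particular, after an SD first step at most one value of $r_1$ is exceptional.*

The uniqueness proof uses the frequency-domain technique of integral quadratic constraints [12, 15], here to prove instability.

*Proof. Existence.* Each digit sequence $d\in[0,1]^{\mathbb N}$ defines a slow run through (7) with $\Delta=0$. Every $\alpha_k$ of this run depends continuously on $d$ in the product topology. Compute new parameters from these $\alpha_k$ by the scheme, and take their digits. This defines a continuous map of $[0,1]^{\mathbb N}$ into itself. By the Schauder-Tychonoff theorem it has a fixed point, which is a slow run obeying the scheme.

*Uniqueness.* Take two slow runs. Let $Y_k,Z_k,B_k$ for $k\ge1$ be the differences of their values of $y_k,z_k,\ln\alpha_k$. Let $E_k$ for $k\ge2$ be the difference of their values of $W(\tau_k)$. These sequences are bounded.

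Extend them to all integers as follows. Put $E_k=0$ for $k\le1$ and $B_k=0$ for $k\le0$. For $k=1,0,-1,\dots$ put $Y_{k-1}=Z_k$ and $Z_{k-1}=(Y_{k-1}-Y_k)/2$. Then
$$Z_k=Y_{k-1}+E_k,\qquad Y_{k+1}=Y_k-2Z_k\qquad(k\in\mathbb Z). \tag{11}$$
For $k\le1$ this is the homogeneous equation with roots $\omega,\bar\omega$. Hence $Y_k,Z_k=O(2^{k/2})$ as $k\to-\infty$.

The derivatives
$$(\ln h)'(z)=\frac{Le^z}{\ell+Le^z}-\frac{e^z}{1+e^z},\qquad \frac{dW}{d\ln\tau}=\frac1{1+\tau\ell}-\frac1{1+\tau L} \tag{12}$$
both lie in $(0,1)$. The mean value theorem and (10) therefore give
$$B_k(Z_k-B_k)\ge0,\qquad E_k(\nu B_{k-1}-B_{k-2}-E_k)\ge0\qquad(k\in\mathbb Z). \tag{13}$$
The first inequality is trivial for $k\le0$, and the second for $k<k_0$.

Let $1<\varrho<\sqrt2$. The series $\widehat Z(q)=\sum_kZ_kq^{-k}$ and its analogues converge absolutely on $|q|=\varrho$. Put
$$P(q)=q^2-q+2,\qquad H_1(q)=\frac{q(q-1)}{P(q)},\qquad H_2(q)=\frac\nu q-\frac1{q^2}.$$
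By (11), $\widehat Z=H_1\widehat E$. Add twice the first inequality in (13) to the second, multiply by $\varrho^{-2k}$ and sum. Parseval's identity gives
$$0\le\int_{|q|=\varrho}\Big(\operatorname{Re}\big[(2H_1+\overline{H_2})\,\overline{\widehat B}\,\widehat E\,\big]-2|\widehat B|^2-|\widehat E|^2\Big)\,|dq|. \tag{14}$$
The integrand is negative definite in $(\widehat B,\widehat E)$ wherever
$$|2H_1+\overline{H_2}|^2<8. \tag{15}$$

We check (15) on $|q|=1$. There $2H_1+\overline{H_2}=qQ_\nu/P$, with
$$Q_1=-q(q-1)^2,\qquad Q_2=-q^3+3q^2-2q+2 .$$
Writing $c=\operatorname{Re}q\in[-1,1]$, we have $|P|^2=8c^2-6c+2$ and
$$8|P|^2-|Q_1|^2=60c^2-40c+12,$$
$$8|P|^2-|Q_2|^2=16c^3+32c^2-34c+14 .$$
The first polynomial has negative discriminant, so it is positive. The second is positive for $c\ge0$, because $32c^2-34c+14$ has negative discriminant. It is positive for $-1\le c\le0$, because $16c^2(c+2)\ge0$.

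By continuity, (15) holds on $|q|=\varrho$ for some $\varrho\in(1,\sqrt2)$. Then (14) forces $E=0$. Hence $Z=0$ and $Y=0$, so the two initial states coincide. ∎

### 4.2 The cotangent schemes

Let $\theta_k$ be the angle between $g_{k-1}$ and $Ag_{k-1}$. The cotangent family was introduced in [9, Section 4.3] as a continuous version of ABB. In the notation of (1), it is
$$\tau_k=\frac{\sin^a\theta_k}{\cos^b\theta_k},\qquad a,b>0. \tag{16}$$
The pairs $(a,b)=(1,1)$ and $(1,2)$ are among those tested there.

For $n=2$ and $r=r_{k-1}=e^y$, we have
$$t:=\tan\theta_k=\frac{(\kappa-1)\sqrt r}{1+\kappa r}.$$
So $\tau_k$ is a function $\tau(r)$, and (4) becomes
$$y_{k+1}=y_k-2F(y_{k-1}),\qquad F(y)=y+W(\tau(e^y)). \tag{17}$$
By (12) and the chain rule, $2F'=2-G$, where
$$G=(a\cos^2\theta+b\sin^2\theta)\,\frac{\kappa r-1}{\kappa r+1}\,\Big(\frac1{1+\tau\ell}-\frac1{1+\tau L}\Big). \tag{18}$$

In any dimension, we say that a run *locks* if
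$$\alpha_k\to\frac{L+\ell}2\qquad\text{and}\qquad\frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{\kappa-1}{\kappa+1}.$$

**Lemma 9.** *Suppose that $F(y^*)=0$ and $1<G(y^*)<2$. Let $A$ have any order $n\ge2$ and extreme eigenvalues $\ell,L$. Then scheme (16) locks on a nonempty open set of pairs $(x_1,\alpha_1)$. This set contains the initial data of every run that lies in a plane spanned by extreme eigenvectors and has $y_k\to y^*$.*

*Proof.* Let $\Pi_\lambda$ denote the spectral projections of $A$. Put $r=\|\Pi_Lg\|^2/\|\Pi_\ell g\|^2$, and put $\epsilon_\lambda=\|\Pi_\lambda g\|^2/\|\Pi_\ell g\|^2$ for each eigenvalue $\lambda\in(\ell,L)$. One iteration acts by
$$r^+=r\Big(\frac{L-\alpha}{\alpha-\ell}\Big)^2,\qquad \epsilon_\lambda^+=\epsilon_\lambda\Big(\frac{\lambda-\alpha}{\alpha-\ell}\Big)^2,\qquad \alpha^+=\Psi(r,\epsilon).$$
Here $\Psi$ is given by (1) and (16). For $r>0$ and $\epsilon\ge0$ it takes values in $(\ell,L)$. It is smooth near these points because $0<\theta<\pi/2$.

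The point $(r,\epsilon,\alpha)=(e^{y^*},0,(L+\ell)/2)$ is fixed, and the Jacobian there is block triangular. The $\epsilon$-block is diagonal, with entries
$$\Big(\frac{2\lambda-L-\ell}{L-\ell}\Big)^2<1 .$$
On $\epsilon=0$, in the coordinates $r=e^y$ and $\alpha=h(z)$, the map is $(y,z)\mapsto(y-2z,F(y))$. Its characteristic polynomial is $q^2-q+2F'(y^*)$. Both roots lie in the open unit disc, since $0<2F'(y^*)<1$.

So the fixed point attracts a neighbourhood, and by continuity its basin is open. Every run in the basin locks. A planar run with $y_k\to y^*$ has $z_k=F(y_{k-1})\to0$, so it lies in the basin. ∎

**Theorem 10.** *Consider scheme (16).*

*(i) If $a\le1$ and $b\le1$, then on every two-dimensional quadratic almost every initial state gives $R$-order exactly $\sqrt2$.*

*(ii) If $b>1$, then for every sufficiently large $\kappa$ the hypothesis of Lemma 9 holds for an open interval of values of $\ell$.*

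*For $a\le1$, the exponent $b=1$ is therefore the exact threshold.*

*Proof.* (i) By (18), $|G|<1$, so $2F'>1$. The map $\Phi(y,y')=(y',y'-2F(y))$ is injective and has Jacobian determinant $2F'(y)>1$. Let $\Sigma$ be the set of slow pairs $(y_1,y_2)$. It consists of the pairs whose states all lie in $\operatorname{conv}T$. Hence $\Sigma$ is compact and $\Phi(\Sigma)\subset\Sigma$. It follows that
$$\operatorname{area}\Sigma\ge\operatorname{area}\Phi(\Sigma)=\int_\Sigma2F',$$
which forces $\operatorname{area}\Sigma=0$.

(ii) Fix $\kappa$ and $r\in(1/\kappa,1)$. These determine $\theta$ and $\tau$. Choose $\ell$ so that $\tau\ell=(1-r)/(\kappa r-1)$. Then $F(\ln r)=0$ and
$$G(\ln r)=(a\cos^2\theta+b\sin^2\theta)\,\frac{(\kappa r-1)^2(1-r)}{(\kappa r+1)(\kappa-1)r}.$$
For $r=\kappa^{-1/2}$, this tends to $b>1$ as $\kappa\to\infty$. For fixed $\kappa$, it tends to $0$ as $r\to1$. So for every large $\kappa$, some $r$ gives $1<G<2$. Since $F'\ne0$ there, the implicit function theorem preserves the zero and the inequalities under small changes of $\ell$. ∎

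Scheme (16) is not invariant under scaling of $A$, and Theorem 10(ii) selects a scale. For $(a,b)=(1,2)$, the common normalization $\|A\|_2=1$ is such a scale, and the basin is large.

**Theorem 11.** *Let $\tau_k=\sin\theta_k/\cos^2\theta_k$ and $\|A\|_2=1$.*

*(i) For every $n\ge2$ and every such $A$ with $\kappa\ge100$, the method locks on a nonempty open set of pairs $(x_1,\alpha_1)$.*

*(ii) For $n=2$ and $\kappa\ge200$, a run locks if three consecutive ratios $r_k$ lie in $[20/\kappa,1/10]$.*

*(iii) For $n=2$ and every $M>1$, there is a $\kappa_M$ such that all runs with $r_1,r_2\in[1/M,M]$ lock when $\kappa\ge\kappa_M$.*

*(iv) Let the first step be SD. For $n=2$ and a uniformly distributed direction of $g_1$, the probability of locking tends to $1$ as $\kappa\to\infty$. For every $n\ge2$ and $\kappa\ge\kappa_2$, the method locks on a nonempty open set of starting points.*

*Proof.* (i) We have $L=1$, $\ell\le0.01$ and
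$$t^2=\frac{(1-\ell)^2r}{(r+\ell)^2},\qquad t^2<\tau=t\sqrt{1+t^2}<t^2+\tfrac12 .$$
On $\mathcal I=[10\ell,1/5]$, the function $t^2$ decreases in $r$. Evaluating at the endpoints gives $4.4<t^2<10/(121\ell)$. Hence $\sin^2\theta>0.8$, $\tau>4.4$ and $\tau\ell<0.09$. By (18),
$$2>G>1.8\cdot\frac9{11}\cdot\Big(\frac1{1.09}-\frac1{5.4}\Big)>1\qquad\text{for }r\in\mathcal I. \tag{19}$$

For $r>\ell$, the sign of $F(\ln r)$ is that of $\tau-(1-r)/(r-\ell)$. Let $s=\sqrt\ell\le0.1$, so that $[s,2s]\subset\mathcal I$. At $r=s$,
$$\tau<\frac{(1-s)^2}{s}+\frac12<\frac1s=\frac{1-r}{r-\ell}.$$
At $r=2s$,
$$\tau>\frac{2(1-s^2)^2}{s(2+s)^2}>\frac{1-2s}{s(2-s)}=\frac{1-r}{r-\ell},$$
because $2(1-s^2)^2(2-s)-(1-2s)(2+s)^2\ge2s-s^2+6s^3>0$. So $F$ has a zero $y^*$ with $s<e^{y^*}<2s$, and Lemma 9 applies.

(ii) Put $R=\ln(1/(10s))$ and $v_k=y_k-y^*$. The bounds on $y^*$ give
$$[20\ell,1/10]\subset[e^{y^*-R},e^{y^*+R}]\subset\mathcal I .$$
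By (19), there are constants with $0<c_-\le2F'\le c_+<1$ on $[y^*-R,y^*+R]$. Suppose that $|v_{k-2}|,|v_{k-1}|,|v_k|\le R$. By (17) and the mean value theorem,
$$v_{k+1}=v_k-cv_{k-1},\qquad v_k=v_{k-1}-c'v_{k-2},\qquad c,c'\in[c_-,c_+].$$
Thus $v_{k+1}=(1-c)v_k-cc'v_{k-2}$, and
$$|v_{k+1}|\le\big(1-c_-(1-c_+)\big)\max(|v_k|,|v_{k-2}|).$$
By induction, all later ratios stay in $\mathcal I$ and $v_k\to0$. Lemma 9 shows that the run locks.

(iii) The recursion (17) is jointly continuous in the ratios and in $\ell\in[0,1)$. At $\ell=0$ it becomes
$$r_{k+1}=\frac{r_k}{\big(r_{k-1}+\sqrt{1+r_{k-1}}\big)^2}.$$
Every positive solution decreases for $k\ge2$, and its limit must be $0$. So three consecutive terms lie in $(0,1/10)$. For all nearby initial pairs and all sufficiently small $\ell$, the corresponding three ratios lie in $[20\ell,1/10]$. Now use (ii) and the compactness of $[1/M,M]^2$.

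(iv) An SD first step gives $r_2=1/r_1$. The probability that $r_1\in[1/M,M]$ does not depend on $\kappa$ and tends to $1$ as $M\to\infty$. So (iii) gives the first claim.

For the second, take $g_1$ in a plane spanned by extreme eigenvectors, with $r_1=1$. The proof of (iii) gives $y_k\to y^*$, so this run lies in the open set of Lemma 9. The SD value of $\alpha_1$ is continuous in $x_1$, so all nearby starting points lock as well. ∎

## 5 Numerical example

The values in this section are evaluated directly from (3), (4) and (17). Take $A=\operatorname{diag}(1,10^{-4})$, $g_1=(2,1)^T$ and an SD first step.

For BB1, the numbers $\log_4r_k$ are
$$1,\ -1,\ -3,\ -1,\ 5,\ 7,\ -3,\ -17,\ -11,\ 23,\ \dots,$$
and (3) gives $\|g_{12}\|<10^{-8}$.

For the scheme of Theorem 11, the first ratios are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r_k$ | $4$ | $0.25$ | $0.00643$ | $0.00344$ | $0.00370$ |

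The last three lie in $[0.002,0.1]$, so the run locks by Theorem 11(ii). The slowdown is present from the start. For $r\in\mathcal I$ we have
$$e^{F}=\frac{r(1+\tau)}{1+\tau\ell}>\frac{rt^2}{1.09}>0.74,$$
so $\alpha_k>0.4$ for $k\ge4$. Also $\alpha_1,\alpha_2,\alpha_3\approx0.80,\ 0.86,\ 0.58$. Therefore
$$\|g_k\|\ge|g_k^{(2)}|\ge(1-2.5\cdot10^{-4})^{k-1}\qquad\text{for all }k\ge1 .$$
This scheme needs more than $55{,}000$ iterations to reach $\|g_k\|\le10^{-6}$, whereas BB1 needs at most $11$.
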